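\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\lam}{\lambda}
\newcommand{\tU}{\widetilde U}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\allowdisplaybreaks[1]

\title{Optimal consumption and life insurance\\ when heirs inherit the spending peak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve a consumption, investment and life insurance problem for a shortfall averse agent with a drawdown constraint, whose infinitely lived heirs inherit her spending peak along with the bequest. The market coefficients and the mortality rate are constant, insurance is fair, the discount rate equals the interest rate, the utility exponent lies in $(0,1)$, and a Merton-type finiteness condition holds. There are exactly two regimes, separated by an explicit criterion. In one, the optimal peak is continuous after time zero. In the other, optimal consumption is neither continuous nor monotone in wealth: it jumps up when wealth falls to a critical multiple of the peak. Without a drawdown floor, the bequest and the insurance premium drop at the same moment. We find the exact mortality rate above which the second regime occurs for some Sharpe ratio and bequest motive. For a fixed market, we prove that it occurs for some mortality rate and bequest motive if and only if the drawdown floor is below a critical level.
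\end{abstract}

\section{Introduction}\label{sec:intro}

Life insurance entered the continuous time portfolio problem of Merton \cite{Merton} with the work of Richard \cite{Richard}; see also Pliska and Ye \cite{PY}. In these models the survivors are represented by a utility function of the amount that they receive.

A separate line of research lets the past spending maximum constrain or evaluate current consumption. Dybvig \cite{Dybvig} forbids any decline in consumption, and Arun \cite{Arun} allows a decline to a fixed fraction of the peak. Guasoni et al.\ \cite{GHR} introduce shortfall aversion, under which consumption is scaled by a power of the peak. Additive variants are studied by Deng et al.\ \cite{DLPY} and Liang et al.\ \cite{LLY}. Recently, Kim and Wong \cite{KW} showed that the myopic rule for updating the peak used in \cite{GHR,DLPY} is suboptimal. They obtained the optimal rule, for a broad class of utilities, from a dual singular control problem. Jeon \cite{Jeon} treats two adjustable standards by a related method. In \cite{Dybvig,Arun} and in the discounted model of \cite{KW}, the optimal peak is continuous after time zero and rises only when the marginal utility of wealth reaches a new minimum.

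Li, Yu and Zhang \cite{LYZ} bring these two lines together in a model with shortfall aversion, a drawdown constraint and life insurance. In discussing their numerical results, they suggest that the agent may buy insurance so that her family can keep up her standard of living. Their bequest utility, however, does not depend on that standard. This raises the question studied here: \emph{what does the agent do if her heirs inherit the peak as well as the money?}

In this paper the bequest utility of \cite{LYZ} is replaced by $K$ times the heirs' own value function. The heirs live forever, have the agent's preferences and drawdown constraint, and start from her peak. As in \cite{LYZ}, the market coefficients and the mortality rate $\lam$ are constant, insurance is fair, the discount rate equals the interest rate $r$, and the utility exponent $\gamma$ lies in $(0,1)$. Let $\alpha$ denote the degree of shortfall aversion and $\nu$ the drawdown fraction. Under the finiteness condition (A1) below, we obtain three results.

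First, we solve the problem and show that there are exactly two regimes (Theorem \ref{thm:ver}). In the \emph{regular regime}, one reflecting boundary is optimal. In the \emph{jump regime}, the unique optimal strategy uses two reflecting boundaries and a jump from one band to the other.

Second, the jump is triggered by losses (Theorem \ref{thm:feedback}). A sufficiently rich agent multiplies her consumption by a fixed factor greater than one when her wealth has first fallen by a fixed percentage from its maximum. She cuts her risky investment at that moment. If $\nu=0$, she also cuts the bequest and the insurance premium.

Third, we determine when the jump regime is possible (Theorem \ref{thm:when}). It requires $K<1$. It occurs for some Sharpe ratio and some $K$ if and only if
\[
\lam\alpha\gamma>r(1-\gamma).
\]
For a fixed market, it occurs for some $\lam$ and $K$ if and only if $\nu$ is below a critical level $\nu_c\in(0,1)$.

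The intuition is that a higher peak harms the heirs, and this restrains the agent. For $\gamma\in(0,1)$, the harm is smaller when the heirs will consume far below the peak anyway. Losses can therefore remove the restraint. A high drawdown floor restores it, because the agent must then finance part of every increase forever.

Inherited standards of living have been studied in discrete time under the name of aspirations; see de la Croix and Michel \cite{CM}, Jellal and Wolff \cite{JW} and Alonso-Carrera et al.\ \cite{ACR}. Barczyk and Kredler \cite{BK} find discontinuous policies in an altruism model, where they result from the differing interests of two players. Our problem has no strategic interaction. Reflecting and repelling boundaries are also known to arise in non-convex singular control; see De Angelis et al.\ \cite{DFM}, and Jonsson \cite{Jonsson} for a band policy with three boundaries. The dual formulation we use is that of \cite{KW}. The new ingredient is a shape theorem for the heirs' marginal value of the peak (Lemma \ref{lem:shape}). It limits the number of bands to two and leads to both sharp thresholds.

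Section \ref{sec:model} sets up the model. Section \ref{sec:main} constructs the solution and states the main results. Section \ref{sec:num} works out an example, Section \ref{sec:concl} concludes, and Section \ref{sec:proofs} contains the proofs.

\section{Model Setup and Problem Formulation}\label{sec:model}

\subsection{Market Model}

Let $W$ be a Brownian motion with augmented filtration $\mathbb F$. There is a bank account with rate $r>0$ and a stock with $dS_t=S_t(\mu\,dt+\sigma\,dW_t)$, where $\sigma>0$ and $\kappa:=(\mu-r)/\sigma>0$. The agent dies at an exponential time $\tau$ with rate $\lam>0$, independent of $W$. Put $\delta:=r+\lam$.

The agent consumes at rate $c_t$ and holds the amount $\pi_t$ in the stock. She secures the bequest $b_t$ by paying the fair premium $\lam(b_t-X_t)$, where a negative premium represents an annuity. Her wealth satisfies
\begin{equation}\label{eq:X}
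dX_t=\big(\delta X_t+(\mu-r)\pi_t-c_t-\lam b_t\big)dt+\sigma\pi_t\,dW_t,\qquad X_0=x.
\end{equation}
The spending peak is $H_t:=h\vee\sup_{s\le t}c_s$, with $H_{0-}=h>0$.

Fix $\nu\in[0,1)$. A progressively measurable triple $(c,\pi,b)$ is \emph{admissible} if $c$ is c\`adl\`ag, $\int_0^T(\pi_t^2+b_t)dt<\infty$ for all $T$, and
\[
c_t\ge\nu H_t,\qquad b_t\ge\nu H_t/r,\qquad X_t\ge0\qquad\text{for all }t\ge0 .
\]
The second constraint lets the heirs pay for the floor $\nu H_\tau$ forever. We write $\mathcal A(x,h)$ for the admissible set, where $x\ge\nu h/r$.

\subsection{Inherited Shortfall Aversion and the Control Problem}

Fix $\alpha,\gamma\in(0,1)$ and let
\[
U(c,h):=\frac1\gamma\Big(\frac c{h^\alpha}\Big)^{\gamma},\qquad \nu h\le c\le h .
\]
The heirs face the model above with $\lam=0$ and without the control $b$. Their value function is
\[
u_0(x,h):=\sup_{c,\pi}\E\int_0^\infty e^{-rt}U(c_t,H_t)\,dt .
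\]
Given a bequest motive $K>0$, the agent maximizes $\E[\int_0^\tau e^{-rt}U(c_t,H_t)dt+Ke^{-r\tau}u_0(b_\tau,H_\tau)]$. Integrating out $\tau$, her value function is
\begin{equation}\label{eq:u}
u(x,h):=\sup_{\mathcal A(x,h)}\E\int_0^\infty e^{-\delta t}\big[U(c_t,H_t)+\lam Ku_0(b_t,H_t)\big]dt .
\end{equation}
We use the constants
\[
p:=(1-\alpha)\gamma,\qquad q:=\frac p{p-1}<0,\qquad \beta:=\frac\gamma{\gamma-1}<0,\qquad \bar z:=\nu^{\gamma-1}\in(1,\infty].
\]
Note that $(1-p)(1-q)=1$. The following condition, under which Merton's problem with exponent $p$ has a finite value, is in force throughout.

\medskip\noindent\textbf{Assumption (A1)} $\ \frac{\kappa^2}2q(q-1)<r$.

\section{Main Results}\label{sec:main}

\subsection{The Heirs' Problem}

For a dual variable $y>0$, write $z:=yh^{1-p}$ and $\tU(y,h):=\max_{\nu h\le c\le h}\{U(c,h)-cy\}$. The unique maximizer is
\[
\hat c(y,h):=h\max\{\nu,\min\{1,z^{\beta-1}\}\}.
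\]
Direct computation gives $\tU(y,h)=h^p\tU(z,1)$, $\tU_y=-\hat c$ and $\tU_h=h^{p-1}\phi(z)$, where
\begin{equation}\label{eq:phi}
\phi(z):=\begin{cases}1-\alpha-z,& z\le1,\\ -\alpha z^\beta,&1<z\le\bar z,\\ (1-\alpha)\nu^\gamma-\nu z,& z>\bar z.\end{cases}
\end{equation}
The function $\phi$ is Lipschitz, positive on $(0,1-\alpha)$ and negative on $(1-\alpha,\infty)$. It is increasing on $(1,\bar z)$.

Let $r_1>1$ and $r_2=1-r_1<0$ be the roots of $\frac{\kappa^2}2\eta(\eta-1)=\delta$. Let $\rho_1,\rho_2$ be the corresponding roots with $r$ in place of $\delta$. Put $\cE_t:=\exp(-\kappa W_t-\kappa^2t/2)$. For continuous $g$ with $|g(z)|\le C(1+z)$, the resolvent is
\begin{equation}\label{eq:R}
\begin{aligned}
R_\delta g(z)&:=\E\int_0^\infty e^{-\delta t}g(z\cE_t)dt\\
&=\frac{2}{\kappa^2(r_1-r_2)}\Big[z^{r_2}\int_0^zs^{-r_2-1}g(s)ds+z^{r_1}\int_z^\infty s^{-r_1-1}g(s)ds\Big].
\end{aligned}
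\end{equation}
It has at most linear growth and solves $\frac{\kappa^2}2z^2w''-\delta w=-g$; see \cite[Proposition 4.1]{KMZ}. The operator $R_r$ is defined in the same way.

The function $z\mapsto\int_z^\infty s^{-\rho_1-1}\phi(s)ds$ decreases strictly from $+\infty$ on $(0,1-\alpha)$ and is negative on $[1-\alpha,\infty)$. Let $z_0\in(0,1-\alpha)$ be its unique zero, and define
\begin{align}
w_0(z)&:=\big[R_r\phi(z)-(z/z_0)^{\rho_2}R_r\phi(z_0)\big]\mathbf 1_{\{z\ge z_0\}},\label{eq:w0}\\
v_0(y,h)&:=y^q\bigg[\frac{z_0^{-q}(1/\gamma-z_0)}{r-\frac{\kappa^2}2q(q-1)}+(1-q)\int_0^zs^{-q-1}w_0(s)ds\bigg].\label{eq:v0}
\end{align}
By \eqref{eq:R}, the function $z^{-\rho_2}R_r\phi(z)$ has its unique maximum at $z_0$. Hence $w_0\in C^1(0,\infty)$ and $w_0<0$ on $(z_0,\infty)$. Moreover, $\partial_hv_0=h^{p-1}w_0(z)$.

\begin{proposition}\label{prop:heirs}
For $y,h>0$ and $x\ge\nu h/r$, we have $u_0(x,h)\le v_0(y,h)+xy$. Equality holds if and only if $x=-\partial_yv_0(y,h)$.
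\end{proposition}
\begin{proof}See Section \ref{sec:pfver}.\end{proof}

\begin{remark}
For $\nu=0$, the heirs' problem is covered by \cite[Theorem 3.5]{KW}, and the limiting case $\alpha=0$ is solved in \cite{Arun}. The threshold $z_0$ lies strictly below the myopic threshold $1-\alpha$ used in \cite{LYZ}. We do not rely on the solution formulas of that paper.
\end{remark}

\subsection{The HJB Equation and Its Solution}

Define the agent's dual running payoff and her candidate bequest by
\[
F(y,h):=\tU(y,h)+\lam Kv_0(y/K,h),\qquad \hat b(y,h):=-(\partial_yv_0)(y/K,h).
\]
Then $F_y=-(\hat c+\lam\hat b)$ and $F_h=h^{p-1}\Phi(z)$, where
\begin{equation}\label{eq:Phi}
\Phi(z):=\phi(z)+\lam Kw_0(z/K)\le\phi(z).
\end{equation}
The dual HJB variational inequality is $\max\{\frac{\kappa^2}2y^2v_{yy}-\delta v+F,\ v_h\}=0$. With $\xi:=\log z$, we can write $F(y,h)=y^qf(\xi)$, where $f\in C^1(\mathbb R)$ and
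\begin{equation}\label{eq:fprime}
f'(\xi)=(1-q)z^{-q}\Phi(z).
\end{equation}
The substitution $v(y,h)=y^qG(\xi)$ reduces the inequality to
\begin{equation}\label{eq:VI}
\max\{\cL G+f,\ G'\}=0,\qquad \cL G:=\frac{\kappa^2}2\big[G''+(2q-1)G'\big]-mG,
\end{equation}
where $m:=\delta-\frac{\kappa^2}2q(q-1)>0$. The characteristic roots of $\cL$ are $n_1:=r_1-q>0$ and $n_2:=r_2-q<0$.

To locate the first boundary, put
\begin{equation}\label{eq:Psi}
\Psi(z):=z^{-r_2}R_\delta\Phi(z),\qquad \psi(z):=\int_z^\infty s^{-r_1-1}\Phi(s)ds .
\end{equation}
By \eqref{eq:R}, $\Psi'(z)=2\kappa^{-2}z^{r_1-r_2-1}\psi(z)$. Since $\Phi(0+)=1-\alpha$ and $\Phi<0$ on $(1-\alpha,\infty)$, the function $\psi$ is positive near $0$ and negative on $[1-\alpha,\infty)$. Thus $\Psi$ has a smallest global maximizer $z_*=e^{\xi_*}\in(0,1-\alpha)$. The first and second order conditions give
\begin{equation}\label{eq:foc}
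\psi(z_*)=0,\qquad\Phi(z_*)\ge0 .
\end{equation}
We say that the parameters are in the \emph{jump regime} if
\begin{equation}\label{eq:J}
\int_z^{z_*}s^{-q-1}\Phi(s)\,ds<0\quad\text{for some }z\in(0,z_*),
\end{equation}
that is, if $f(\xi)>f(\xi_*)$ for some $\xi<\xi_*$. Otherwise they are in the \emph{regular regime}.

Let $\ell:=f(\xi_*)/m$ and $\bar f:=f-f(\xi_*)$. For $d\in\mathbb R$, the solution of $\cL\Gamma+f=0$ with $\Gamma(d)=\ell$ and $\Gamma'(d)=0$ is the $C^3$ function
\begin{equation}\label{eq:Gamma}
\Gamma_d(\xi):=\ell+\int_\xi^dk(\xi-s)\bar f(s)ds,\qquad k(t):=\frac{2(e^{n_1t}-e^{n_2t})}{\kappa^2(n_1-n_2)} .
\end{equation}

\begin{proposition}\label{prop:G}
In the jump regime there is a unique pair $\xi_1<\xi_2<\xi_*$ such that
\begin{equation}\label{eq:pair}
\bar f<0\text{ on }[\xi_2,\xi_*),\qquad \Gamma_{\xi_2}'\le0\text{ on }(-\infty,\xi_2],\qquad\Gamma_{\xi_2}'(\xi_1)=0 .
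\end{equation}
Define $G(\xi):=\Gamma_{\xi_*}(\xi\vee\xi_*)$ in the regular regime, and in the jump regime define
\begin{equation}\label{eq:G}
G(\xi):=\begin{cases}\Gamma_{\xi_2}(\xi\vee\xi_1),&\xi<\xi_2,\\ \Gamma_{\xi_*}(\xi\vee\xi_*),&\xi\ge\xi_2.\end{cases}
\end{equation}
Then $G\in C^1(\mathbb R)$. Except at the point $\xi_2$ in the jump regime, $G$ is $C^2$ and solves \eqref{eq:VI}.
\end{proposition}
\begin{proof}See Section \ref{sec:pfG}.\end{proof}

From now on, $v(y,h):=y^qG(\log z)=h^pv(z,1)$ and $z_i:=e^{\xi_i}$ for $i=1,2$.

\begin{lemma}\label{lem:convex}
The function $v(\cdot,h)$ is strictly convex and satisfies $v(y,h)\ge-\nu hy/r$. The function $-v_y(\cdot,h)$ maps $(0,\infty)$ onto $(\nu h/r,\infty)$.
\end{lemma}
\begin{proof}See Section \ref{sec:pfver}.\end{proof}

Given $x>\nu h/r$, let $y^*$ be the solution of $-v_y(y^*,h)=x$, and put $Y_t:=y^*\cE_t$. In the jump regime with $y^*h^{1-p}<z_2$, define
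\[
H^1_t:=h\vee\Big(\frac{z_1}{\min_{s\le t}Y_s}\Big)^{1-q},\qquad\theta:=\inf\{t\ge0:Y_t(H_t^1)^{1-p}\ge z_2\}.
\]
In all other cases put $\theta:=0$. With $H^*_{0-}:=h$, let
\begin{equation}\label{eq:Hstar}
H^*_t:=H^1_t\quad(t<\theta),\qquad H_t^*:=H^*_{\theta-}\vee\Big(\frac{z_*}{\min_{\theta\le s\le t}Y_s}\Big)^{1-q}\quad(t\ge\theta).
\end{equation}

\begin{theorem}[Verification Theorem]\label{thm:ver}
Assume \textup{(A1)}, and let $h>0$ and $x>\nu h/r$. Then $u(x,h)=v(y^*,h)+xy^*$, and the strategy
\[
c_t^*:=\hat c(Y_t,H_t^*),\qquad\pi_t^*:=\frac\kappa\sigma Y_tv_{yy}(Y_t,H_t^*),\qquad b_t^*:=\hat b(Y_t,H_t^*)
\]
is optimal. Its peak is $H^*$ and its wealth is $X_t^*=-v_y(Y_t,H_t^*)$. In the regular regime, the peak of every optimal strategy is continuous on $(0,\infty)$. In the jump regime, the optimal strategy is unique up to $dt\otimes d\mathbb P$-null sets.
\end{theorem}
\begin{proof}See Section \ref{sec:pfver}.\end{proof}

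\subsection{Optimal Feedback Controls}

The boundaries correspond to the following ratios of wealth to peak:
\[
x_i:=-v_y(z_i,1)=|q|z_i^{q-1}G(\xi_i),\qquad i\in\{1,2,*\}.
\]
In the jump regime, $\nu/r<x_*<x_2<x_1$ by Lemma \ref{lem:convex}. Let $c^*(x,h)$ denote the initial consumption rate in Theorem \ref{thm:ver}.

\begin{theorem}\label{thm:feedback}
Assume \textup{(A1)}. In the regular regime, $c^*(\cdot,h)$ is continuous and nondecreasing. In the jump regime,
\begin{equation}\label{eq:cfb}
c^*(x,h)=\begin{cases}\hat c(y^*,h),&\nu h/r<x<x_*h,\\ x/x_*,&x_*h\le x\le x_2h,\\ h,&x_2h<x<x_1h,\\ x/x_1,&x\ge x_1h,\end{cases}
\end{equation}
which is neither continuous nor monotone in $x$. In the jump regime with $x>x_2h$, the following also hold.
\begin{enumerate}
\item[(i)] The time $\theta$ is the first time at which $X_t^*=x_2H^*_{t-}$. It satisfies $0<\theta<\infty$ a.s., so $\mathbb P(\theta<\tau)>0$. If $x\ge x_1h$, it is the first time at which $X_t^*=(x_2/x_1)\max_{s\le t}X_s^*$.
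\item[(ii)] Consumption jumps up and risky investment jumps down:
\[
c_\theta^*=\frac{x_2}{x_*}\,c^*_{\theta-},\qquad\pi^*_{\theta-}>\pi_\theta^*=\frac{\kappa X_\theta^*}{\sigma(1-p)} .
\]
\item[(iii)] If $w_0'(z_*/K)\ge0$, then the bequest and the premium jump down at $\theta$. This condition always holds when $\nu=0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:pffb}.\end{proof}

\subsection{When the Jump Regime Occurs}

Let $\Lambda:=\sup_{z>0}w_0'(z)\ge0$. This number does not depend on $\lam$ or $K$.

\begin{theorem}\label{thm:when}
All parameter sets below are required to satisfy \textup{(A1)}.
\begin{enumerate}
\item[(i)] If $K\ge1$ or $\lam\Lambda\le1$, the regime is regular.
\item[(ii)] Fix $r,\lam,\alpha,\gamma$ and $\nu\in[0,1)$. The jump regime occurs for some $\kappa,K>0$ if and only if $\lam\alpha\gamma>r(1-\gamma)$. In that case there is a $K$ for which it occurs for all sufficiently small $\kappa$.
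\item[(iii)] Fix $r,\kappa,\alpha,\gamma$. There is a number $\nu_c\in(0,1)$ such that $\Lambda>0$ if and only if $\nu<\nu_c$. The jump regime occurs for some $\lam,K>0$ if and only if $\nu<\nu_c$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:pfwhen}.\end{proof}

\section{Numerical Illustration}\label{sec:num}

The following example can be checked by hand. Take
\[
r=0.03,\quad\kappa=0.1,\quad\gamma=\tfrac12,\quad\alpha=\tfrac23,\quad\nu=0,\quad\lam=0.75,\quad K=\tfrac1{30}.
\]
Then $q=-1/5$, $(\rho_1,\rho_2)=(3,-2)$ and $(r_1,r_2)=(13,-12)$. The threshold $z_0\approx0.22745$ solves $4z^3-9z+2=0$. With $B:=(3-z_0^2+2z_0^3)/5\approx0.59436$, we have
\[
rw_0(s)=\tfrac13-s+\tfrac4{15}s^3+(B-\tfrac35)s^{-2}\ \text{ on }[z_0,1],\qquad rw_0(s)=-s^{-1}+Bs^{-2}\ \text{ on }[1,\infty).
\]
The function $g(s):=\Phi(Ks)/K$ therefore satisfies
\[
10\ge g(s)\ge10-s-25s^{-1}+25Bs^{-2}\mathbf 1_{\{s\ge1\}},
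\]
with equality on the right for $1\le s\le30$. In particular, $g(2)<0<g(6)<0.25$, and $g$ decreases on $[6,7]$ to a negative value. By Lemma \ref{lem:shape}(iv), its last zero lies in $(6,7)$.

Let $\Xi$ be the value of $\cE$ at an independent exponential time of rate $\delta$. Then $\Psi(Ks)$ is a positive constant times $s^{12}\E g(s\Xi)$. We have $\E\Xi=1$, $\E\Xi^{-1}=156/154$ and $\mathbb P(1/5\le\Xi\le1)>1/2$, so $\E g(5\Xi)>0.2$. Since $0.2\cdot5^{12}>10\cdot2^{12}$, it follows that $z_*>2K$. By \eqref{eq:foc}, $z_*/K$ lies between the second and third zeros of $g$. On $[1,30]$, an antiderivative of $s^{-4/5}g(s)$ is
\[
I(s)=s^{1/5}\Big(50-\frac{5s}6+\frac{125}{4s}-\frac{125B}{9s^2}\Big).
\]
Now $I(1)>72.1$, whereas $I(z_*/K)\le I(6)+0.25\cdot6^{-4/5}<71.6$. Hence \eqref{eq:J} holds with $z=K$.

Solving \eqref{eq:foc} and \eqref{eq:pair} numerically gives the approximate values
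\[
(z_1,z_2,z_*)/K\approx(0.80,\ 1.60,\ 5.98),\qquad(x_1,x_2,x_*)\approx(29,\ 12.5,\ 2.58).
\]
With $h=1$, an agent whose wealth is just above $x_2$ consumes $1$ and buys life insurance, for a bequest of about $13$. At wealth $x_2$ she consumes about $4.9$ and holds an annuity, which reduces the bequest to about $6.2$. The example describes an agent near the end of life, with a remaining life expectancy of sixteen months. From the upper boundary she would need a loss of about $57\%$ to reach $x_2$, so the discontinuity matters mainly for agents who start close to it.

\section{Conclusion}\label{sec:concl}

In the model studied here, passing the spending peak to the heirs can change the form of the optimal policy. An agent with high mortality and a weak bequest motive may respond to losses by abruptly raising her standard of living. For a given market and given $\alpha$ and $\gamma$, a drawdown floor of at least $\nu_c$ rules this out, and no lower floor does. We have not treated insurance loadings, age-dependent mortality or several mortal generations. For a fixed market, the set of pairs $(\lam,K)$ in the jump regime is characterized by \eqref{eq:J}, but we have not determined its shape.

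\section{Proofs}\label{sec:proofs}

\subsection{The Heirs' Marginal Value of the Peak}

\begin{lemma}\label{lem:shape}
Let $\omega:=w_0'$.
\begin{enumerate}
\item[(i)] We have $\omega<0$ on $(z_0,1-\alpha]$, $\omega(\infty)=-\nu/r$ and $\Lambda\le\alpha|\beta|/r$. If $\Lambda>0$, then $\omega$ attains this value in $[1,\bar z]$.
\item[(ii)] Let $\eta\ge0$ and $z_0<s<s'$. If $\omega(s)\ge\eta$ and $\omega(s')\ge\eta$, then $\omega>\eta$ on $(s,s')$.
\item[(iii)] If $\nu=0$, $s>z_0$ and $\omega(s)\ge0$, then $\omega\ge0$ on $[s,\infty)$.
\item[(iv)] On $(0,1]$, the function $\Phi$ is strictly decreasing, then strictly increasing, then strictly decreasing, where the later pieces may be absent. In particular, $\Phi$ has at most three zeros in $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $(z_0,\infty)$ we have $\frac{\kappa^2}2z^2\omega'=rw_0-\phi$. Thus $z^2\omega'$ is locally Lipschitz there, and
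\begin{equation}\label{eq:omega}
\frac{\kappa^2}2(z^2\omega')'=r\omega-\phi'\quad\text{a.e.}
\end{equation}
Put $\chi(z):=\alpha|\beta|z^{\beta-1}$, which is positive and strictly decreasing. The derivative $\phi'$ equals $-1$, $\chi$ and $-\nu$ on the three intervals in \eqref{eq:phi}. We claim:
\begin{enumerate}
\item[(a)] If $t>z_0$ is a local maximum point of $\omega$ and $\omega(t)\ge0$, then $t\in[1,\bar z]$ and $r\omega(t)\le\chi(t)$.
\item[(b)] If $t\in(1,\bar z)$ is a local minimum point of $\omega$, then $r\omega(t)\ge\chi(t)$.
\end{enumerate}
If (a) failed, the right side of \eqref{eq:omega} would be positive a.e.\ near $t$. Then $z^2\omega'$ would increase strictly through zero at $t$, making $t$ a strict local minimum point. The proof of (b) is symmetric.

(i) The first claim follows from $\omega(z_0)=0$ and $rw_0-\phi<0$ on $(z_0,1-\alpha]$. Differentiating \eqref{eq:w0} and using $\omega(z_0)=0$, we obtain for $z\ge z_0$
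\begin{equation}\label{eq:Q}
\omega(z)=Q(z)-(z/z_0)^{\rho_2-1}Q(z_0),\qquad Q(z):=\E\int_0^\infty e^{-rt}\cE_t\phi'(z\cE_t)dt .
\end{equation}
Dominated convergence gives $\omega(\infty)=-\nu/r$. A positive supremum is therefore attained, and (a) gives the remaining claims.

(ii) Suppose not. Then $\omega$ attains its minimum over $[s,s']$ at an interior point $t_2$, with $\omega(t_2)\le\eta$. Since also $\omega(z_0)\le\eta$ and $\omega(\infty)\le\eta$, the maxima of $\omega$ over $[z_0,t_2]$ and $[t_2,\infty)$ are attained at interior points $t_1$ and $t_3$. Both maxima are at least $\eta$. By (a), $1\le t_1<t_2<t_3\le\bar z$. Then (a) and (b) give
\[
\chi(t_2)\le r\omega(t_2)\le r\omega(t_3)\le\chi(t_3),
\]
which is impossible because $\chi$ is strictly decreasing.

(iii) Suppose not. Since $\omega(\infty)=0$, there is a local minimum point $t_2>s$ with $\omega(t_2)<0$. There is then a local maximum point $t_1\in(z_0,t_2)$ with $\omega(t_1)\ge0$. By (a), $t_2>1$, and (b) gives $\omega(t_2)>0$, a contradiction.

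(iv) On $(0,1)$ we have $\Phi'(z)=\lam\omega(z/K)-1$, which equals $-1$ near zero. Apply (ii) with $\eta=1/\lam$, and recall that $\Phi<0$ on $(1-\alpha,\infty)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:G}}\label{sec:pfG}

We first show that
\begin{equation}\label{eq:Gstar}
\Gamma_{\xi_*}'(\xi)=(1-q)e^{n_2\xi}\big[\Psi(e^\xi)-\Psi(z_*)\big].
\end{equation}
The right side equals $(1-q)z^{-q}[R_\delta\Phi(z)-\Psi(z_*)z^{r_2}]$. By \eqref{eq:fprime}, applying $\cL$ to either side gives $-f'$. Both sides and their first derivatives vanish at $\xi_*$, which proves \eqref{eq:Gstar}. Thus $\Gamma_{\xi_*}'\le0$ on $\mathbb R$, with strict inequality on $(-\infty,\xi_*)$.

\emph{Regular regime.} On $(-\infty,\xi_*)$ we have $\cL G+f=\bar f\le0$, so $G$ is a $C^2$ solution of \eqref{eq:VI}. Since $\Phi$ has finitely many zeros, so do $\bar f$ and $\psi$. For later use, we record that
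\begin{equation}\label{eq:strictR}
\begin{gathered}
\cL G+f<0\text{ on }(-\infty,\xi_*)\text{ outside a finite set},\\
G\text{ is strictly decreasing on }[\xi_*,\infty).
\end{gathered}
\end{equation}

\emph{Jump regime, Step 1: the shape of $f$.} By \eqref{eq:J}, $\Phi$ is negative somewhere in $(0,z_*)$. It is also positive at points arbitrarily close to $z_*$ on the left. Otherwise $\psi\le0$ on a left neighborhood of $z_*$, and $z_*$ would not be the smallest maximizer of $\Psi$. By Lemma \ref{lem:shape}(iv), $\Phi$ has exactly three zeros $\zeta_1<\zeta_2<\zeta_3$, its successive signs are $+,-,+,-$, and $z_*>\zeta_2$. The function $\psi$ is strictly decreasing on $[\zeta_2,\zeta_3]$ and negative on $[\zeta_3,\infty)$. Hence $z_*<\zeta_3$ and $\psi<0$ on $(z_*,\infty)$. By \eqref{eq:Gstar}, $\Gamma'_{\xi_*}<0$ on $(\xi_*,\infty)$.

Put $a_i:=\log\zeta_i$. Then $f$ increases strictly on $(-\infty,a_1]$, decreases strictly on $[a_1,a_2]$ and increases strictly on $[a_2,\xi_*]$. Condition \eqref{eq:J} says that $\bar f(a_1)>0$. So there is a point $a\in(a_1,a_2)$ with
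\[
\bar f>0\text{ on }[a_1,a),\qquad\bar f<0\text{ on }(a,\xi_*).
\]
The first condition in \eqref{eq:pair} means that $\xi_2\in(a,\xi_*)$.

\emph{Step 2: the choice of $\xi_2$.} Note that $k'>0$ on $\mathbb R$ and
\begin{equation}\label{eq:Gd}
\Gamma_d'(\xi)=\int_\xi^dk'(\xi-s)\bar f(s)ds .
\end{equation}
For $d\in[a,\xi_*]$, equations \eqref{eq:Gstar} and \eqref{eq:Gd} give
\[
e^{-n_2\xi}\Gamma_d'(\xi)=(1-q)\big[\Psi(e^\xi)-\Psi(z_*)\big]+\int_d^{\xi_*}e^{-n_2\xi}k'(\xi-s)|\bar f(s)|ds .
\]
This expression is strictly decreasing in $d$. The last integrand is nondecreasing in $\xi$, and $\Psi$ is increasing near zero. So there is $\underline\xi<a$, independent of $d$, such that the expression is increasing in $\xi$ on $(-\infty,\underline\xi]$. Consequently,
\[
\Theta(d):=\sup_{\xi\le a}e^{-n_2\xi}\Gamma_d'(\xi)
\]
is a maximum over $[\underline\xi,a]$, and $\Theta$ is continuous and strictly decreasing. We have $\Theta(\xi_*)<0$. Also $\Theta(a)>0$, since $\Gamma_a'(a_1)>0$ by \eqref{eq:Gd}. Let $\xi_2\in(a,\xi_*)$ be the unique zero of $\Theta$.

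By \eqref{eq:Gd}, $\Gamma_d'<0$ on $[a,d)$. Thus \eqref{eq:pair} holds for this $\xi_2$ and some $\xi_1<a$, and it can hold for no other $\xi_2$.

\emph{Step 3: the point $\xi_1$.} Write $\Gamma:=\Gamma_{\xi_2}$, and let $\xi_1<\xi_2$ be any zero of $\Gamma'$. It is an interior maximum point of $\Gamma'$, so $\Gamma''(\xi_1)=0$ and $\Gamma'''(\xi_1)\le0$. The equation $\cL\Gamma'=-f'$ gives $f'(\xi_1)\ge0$. Since $\xi_1<a$, this forces $\xi_1\le a_1$. Moreover,
\[
\Gamma'(\xi)=-\int_{\xi_1}^\xi k(\xi-s)f'(s)ds<0\qquad\text{for }\xi_1<\xi\le a_1 .
\]
Hence $\xi_1$ is unique. The equation $\cL\Gamma+f=0$ gives $m\Gamma(\xi_1)=f(\xi_1)$, so $\cL G+f=f-f(\xi_1)<0$ on $(-\infty,\xi_1)$. On $(\xi_2,\xi_*)$ we have $\cL G+f=\bar f<0$. The stated regularity follows from $\Gamma''(\xi_1)=\Gamma_{\xi_*}''(\xi_*)=0$. This proves the proposition, together with the strict inequalities
\begin{equation}\label{eq:strictJ}
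\begin{gathered}
\cL G+f<0\text{ on }(-\infty,\xi_1)\cup(\xi_2,\xi_*),\qquad G'<0\text{ on }(\xi_1,\xi_2)\cup(\xi_*,\infty),\\
G''(\xi_2-)=-2\kappa^{-2}\bar f(\xi_2)>0 .
\end{gathered}
\end{equation}

\subsection{Proof of the Verification Theorem}\label{sec:pfver}

The construction of $v$ also makes sense for $\lam=0$. In that case $F=\tU$, $\Phi=\phi$ and $z_*=z_0$, the regime is regular, and $v=v_0$ by \eqref{eq:Gstar}. The arguments of this subsection are applied first with $\lam=0$, omitting all terms that involve $b$. This yields Lemma \ref{lem:convex} for $v_0$ and Proposition \ref{prop:heirs}. They are then applied with $\lam>0$.

\begin{proof}[Proof of Lemma \ref{lem:convex}]
By homogeneity we may take $h=1$, and we drop it from the notation. The function $F$ is convex and $C^1$, with
\[
F'<0,\qquad F(y)\ge-\delta\nu y/r,\qquad\lim_{y\to\infty}F(y)/y=-\delta\nu/r .
\]
For $\lam=0$ these properties are immediate. For $\lam>0$ they follow from the lemma for $v_0$.

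By \eqref{eq:foc}, $0\le\Phi(z_*)=pF(z_*)+(1-p)z_*F'(z_*)$. Hence $\ell>0$, and $G\ge\ell>0$ on $(-\infty,\xi_*]$. Put
\[
P(y):=y^2v''(y)=y^q\big[G''+(2q-1)G'+q(q-1)G\big](\log y).
\]
Then $P>0$ on the intervals where $G$ is constant. The remaining intervals are $(z_*,\infty)$ and, in the jump regime, $(z_1,z_2)$. At their finite endpoints $G'=0$ and the inner limit of $G''$ is nonnegative, so the inner limit of $P$ is positive.

On these intervals, $P=2\kappa^{-2}(\delta v-F)$. Convexity of $F$ gives $P''\le2\delta\kappa^{-2}y^{-2}P$ in the sense of distributions, so $y^{-r_1}(yP'-r_2P)$ is nonincreasing. Equivalently, $y^{-r_2}P$ is a concave function of $y^{r_1-r_2}$; this is the change of variable of \cite{DK}. It follows that $P>0$ on $(z_1,z_2)$. By \eqref{eq:Gstar}, $v(y)=O(y)$ as $y\to\infty$, and so $y^{-r_2}P=o(y^{r_1-r_2})$. A concave function on a half-line that is sublinear in absolute value is nondecreasing. Thus $P>0$ on $(z_*,\infty)$ as well. Since $v\in C^1$, it is strictly convex.

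On the same intervals, $\delta v\ge F\ge-\delta\nu y/r$, and elsewhere $v>0$. This proves the lower bound. Clearly $-v'(0+)=\infty$. Finally, $v'$ increases to a finite limit $v'(\infty)$, and
\[
yv''(y)=P(y)/y\longrightarrow2\delta\kappa^{-2}\big(v'(\infty)+\nu/r\big).
\]
Since $v''$ is integrable at infinity, this limit is zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:heirs} and Theorem \ref{thm:ver}]
\emph{Step 1: the upper bound.} Fix $x\ge\nu h/r$, an admissible strategy and any $y>0$. Let $Y_t:=y\cE_t$ and $Z_t:=Y_tH_t^{1-p}$. The process
\[
e^{-\delta t}Y_tX_t+\int_0^te^{-\delta s}Y_s(c_s+\lam b_s)ds
\]
is a nonnegative local martingale, hence a supermartingale. Since $c_s+\lam b_s\ge\delta\nu H_t/r$ for $s\ge t$, it follows that $X_t\ge\nu H_t/r$.

Put $\cU_t:=U(c_t,H_t)+\lam Ku_0(b_t,H_t)\ge0$ and $\Delta_t:=F(Y_t,H_t)+Y_t(c_t+\lam b_t)-\cU_t$. Then $\Delta_t\ge0$, with equality exactly when $c_t=\hat c(Y_t,H_t)$ and $b_t=\hat b(Y_t,H_t)$. For $\lam>0$ this uses Proposition \ref{prop:heirs}. Define
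\[
N_t:=e^{-\delta t}\big[v(Y_t,H_t)+X_tY_t\big]+\int_0^te^{-\delta s}\cU_s\,ds .
\]
The bracket is nonnegative by Lemma \ref{lem:convex}. It\^o's formula holds for functions with an absolutely continuous derivative \cite[Chapter IV, Section 7]{Protter}, so it applies to $G(\log Z_t)$. Together with the product rule, it shows that $N+D$ is a local martingale starting at $v(y,h)+xy$, where
\begin{align*}
D_t:={}&\int_0^te^{-\delta s}\big[\Delta_s-Y_s^q(\cL G+f)(\log Z_s)\big]ds-(1-p)\int_0^te^{-\delta s}Y_s^qG'(\log Z_s)\frac{dH_s^c}{H_s}\\
&-\sum_{0\le s\le t}e^{-\delta s}Y_s^q\big[G(\log Z_s)-G(\log Z_{s-})\big].
\end{align*}
Here $H^c$ is the continuous part of $H$ and $Z_{0-}:=yh^{1-p}$. By the occupation times formula, $Z$ spends zero time in any finite set. By \eqref{eq:VI}, each term of $D$ is nondecreasing. Thus $N+D$ is a nonnegative supermartingale, and
\begin{equation}\label{eq:upper}
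\E\int_0^\infty e^{-\delta s}\cU_s\,ds+\E D_\infty\le v(y,h)+xy .
\end{equation}

\emph{Step 2: admissibility of the candidate.} Let $x>\nu h/r$, $y=y^*$ and $H=H^*$. Each value of $H^*$ above $h$ is first taken at a time when $Z\in\{z_1,z_*\}$. At such a time $Z<1$, so $c^*=H^*$. Hence $H^*$ is the peak of $c^*$.

The jumps of $H^*$ move $\log Z$ within closed intervals on which $G$ is constant and $G'=0$. Therefore $X^*:=-v_y(Y,H^*)$ is continuous and $X_0^*=x$. Along the path, $v$ agrees with the $C^3$ function $y^q\Gamma_{\xi_2}(\log z)$ before $\theta$, and with $y^q\Gamma_{\xi_*}(\log z)$ from $\theta$ on. Each of these functions has $v_{yh}=0$ on its reflecting boundary, and each satisfies
\[
\frac{\kappa^2}2y^2v_{yyy}+\kappa^2yv_{yy}-\delta v_y=\hat c+\lam\hat b .
\]
It\^o's formula now gives
\[
dX_t^*=\big(\delta X_t^*+\kappa^2Y_tv_{yy}-c_t^*-\lam b_t^*\big)dt+\kappa Y_tv_{yy}\,dW_t,
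\]
which is \eqref{eq:X} with $\pi=\pi^*$. The constraints on $X^*$ and $b^*$ follow from Lemma \ref{lem:convex}. All three controls are c\`adl\`ag, so the strategy is admissible. By construction, $D\equiv0$.

\emph{Step 3: optimality.} For this strategy, $v+X^*Y=v-Yv_y$ and $\cU=F-YF_y$. By homogeneity and convexity, each of these equals $(H^*)^p$ times a nonincreasing function of $Z$. Since $Z$ is bounded away from zero, \eqref{eq:Hstar} shows that both are at most
\[
C(H_t^*)^p\le C'\Big(1+\sup_{s\le t}Y_s^q\Big).
\]
Choose $\delta'\in(\frac{\kappa^2}2q(q-1),\delta)$ and put $\Sigma:=\sup_{t\ge0}e^{-\delta't}\cE_t^q$. Then $\log\Sigma$ is the supremum of a Brownian motion with negative drift. It is exponentially distributed with rate $(2\delta'+q\kappa^2)/(q^2\kappa^2)>1$, so $\E\Sigma<\infty$. After discounting, both quantities above are bounded by $C''e^{-(\delta-\delta')t}\Sigma$. Hence $N$ is a uniformly integrable martingale with $N_\infty=\int_0^\infty e^{-\delta s}\cU_s\,ds$. Together with \eqref{eq:upper}, this proves optimality and $u(x,h)=v(y^*,h)+xy^*$.

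For $\lam=0$, we have now proved the inequality in Proposition \ref{prop:heirs}, with equality when $x=-\partial_yv_0(y,h)$. Conversely, if equality holds, then $y$ minimizes $y'\mapsto v_0(y',h)+xy'$, so $x=-\partial_yv_0(y,h)$. This proves that proposition.

\emph{Step 4: other optimal strategies.} Take any optimal strategy, and let $y=y^*$ in Step 1. By \eqref{eq:upper}, $D\equiv0$.

In the regular regime, \eqref{eq:strictR} gives $Z_t\ge z_*$ for a.e.\ $t$, and then for all $t$ by right-continuity. Since $G$ is strictly decreasing on $[\xi_*,\infty)$, the peak cannot jump at a positive time.

In the jump regime, \eqref{eq:strictJ} gives in the same way
\begin{equation}\label{eq:band}
Z_t\in[z_1,z_2]\cup[z_*,\infty)\qquad\text{for all }t\ge0 .
\end{equation}
It also shows that $dH^c$ is carried by $\{Z\in\{z_1,z_2,z_*\}\}$, and that each jump of $Z$ stays within $(0,z_1]$ or within $[z_2,z_*]$. In particular, a jump at a positive time can only go from $z_2$ to $z_*$.

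By uniqueness in Skorokhod's reflection lemma, $H=H^1$ until $Z$ first enters $[z_2,\infty)$, and this entrance time is $\theta$. Suppose that $Z_\theta=z_2$ with positive probability. Almost surely, $Y$ exceeds $Y_\theta$ at times arbitrarily close to $\theta$ on the right. Since $H$ is nondecreasing and right-continuous, $Z$ would enter $(z_2,z_*)$, contradicting \eqref{eq:band}. Hence $Z_\theta=Z_{\theta-}\vee z_*$. As $Z$ has no downward jumps, it then stays in $[z_*,\infty)$. A second use of Skorokhod's lemma gives $H=H^*$.

Since $\Delta=0$ a.e., we get $c=c^*$ and $b=b^*$ a.e. Finally, the supermartingale $N$ satisfies $N_t\ge\E[\int_0^\infty e^{-\delta s}\cU_s\,ds\mid\mathcal F_t]$, and optimality forces equality. So $N$ is the same process as for the candidate. Thus $X=X^*$, and $\pi=\pi^*$ a.e.
\end{proof}

\subsection{Proof of Theorem \ref{thm:feedback}}\label{sec:pffb}

By homogeneity, $X_t^*/H_t^*=-v_y(Z_t,1)$, which is a strictly decreasing function of $Z_t$. An initial jump of $Z$ to $z_i$ leaves wealth unchanged, so it results in $c_0^*=H_0^*=x/x_i$. This gives \eqref{eq:cfb}. In the regular regime it gives the first line of \eqref{eq:cfb}, and $c^*=x/x_*$ for all $x\ge x_*h$. That function is continuous and nondecreasing.

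(i) Before $\theta$, the process $\log Z$ is a Brownian motion with drift, reflected at $\xi_1$ and started below $\xi_2$. It reaches $\xi_2$ at a positive finite time. Before $\theta$ we also have $X^*\le x_1H^*$, with equality whenever $H^*$ increases. Thus $H_t^*=h\vee(\max_{s\le t}X_s^*/x_1)$ for $t<\theta$, and the claims follow.

(ii) Since $z_2<z_*<1$, we have $c^*=H^*$ on both sides of the jump. Continuity of $X^*$ gives $x_*H_\theta^*=x_2H^*_{\theta-}$. Further,
\[
X_\theta^*=|q|\ell Y_\theta^{q-1},\qquad\pi_\theta^*=\frac\kappa\sigma q(q-1)\ell Y_\theta^{q-1},\qquad\pi_{\theta-}^*-\pi_\theta^*=\frac\kappa\sigma G''(\xi_2-)Y_\theta^{q-1}.
\]
The last quantity is positive by \eqref{eq:strictJ}.

(iii) Since $\partial_h\hat b(y,h)=-\omega(z/K)$ and $h=(z/y)^{1-q}$, we have
\[
b_\theta^*-b_{\theta-}^*=-(1-q)Y_\theta^{q-1}\int_{z_2}^{z_*}\omega(z/K)z^{-q}dz .
\]
There is a point $t\in(\zeta_1,\zeta_2)$ with $\Phi'(t)>0$, and hence $\omega(t/K)>0$. If $\nu=0$, Lemma \ref{lem:shape}(iii) gives $\omega(z_*/K)\ge0$.

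Assume now that $\omega(z_*/K)\ge0$. By Lemma \ref{lem:shape}(i) and (ii), there is $\hat z\le t$ such that $\omega(\cdot/K)$ is nonpositive on $(0,\hat z]$ and positive on $(\hat z,z_*)$. If $z_2\ge\hat z$, the integral is positive. Otherwise $\zeta_1<z_2<\zeta_2$, so $\Phi(z_2)<0\le\Phi(z_*)$. Since $z^{-q}$ is increasing,
\[
\lam\int_{z_2}^{z_*}\omega(z/K)z^{-q}dz\ge\hat z^{-q}\int_{z_2}^{z_*}\big(\Phi'(z)+1\big)dz>0 .
\]
Thus $b^*$ jumps down. As $X^*$ is continuous, so does the premium $\lam(b^*-X^*)$.\qed

\subsection{Proof of Theorem \ref{thm:when}}\label{sec:pfwhen}

We start with a sufficient condition for the jump regime.

\begin{lemma}\label{lem:limit}
Consider a sequence of parameter sets satisfying \textup{(A1)}, with $\alpha,\gamma$ fixed and $\delta/\kappa^2\to\infty$. Suppose that, for some numbers $\varepsilon_n>0$, the functions $g_n(s):=\Phi_n(\varepsilon_ns)$ converge locally uniformly on $(0,\infty)$ to $g$. Suppose also that $|g_n(s)|\le C(s^j+s^{-j})$ for fixed $C,j>0$, and that there are $0<s_1<s_2<s_3<s_4$ with
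\begin{equation}\label{eq:hump}
g(s_2)<0<g(s_3),\qquad g(s_4)<0,\qquad\int_{s_1}^{s_2}s^{-q-1}g\,ds+\int_{s_2}^{s_4}s^{-q-1}g^+ds<0 .
\end{equation}
Then the jump regime occurs for all large $n$.
\end{lemma}

\begin{proof}
Let $\Xi_n$ be the value of $\cE$ at an independent exponential time of rate $\delta$. For every real $\eta$ and all large $n$,
\begin{equation}\label{eq:mom}
\E\,\Xi_n^\eta=\frac\delta{\delta-\frac{\kappa^2}2\eta(\eta-1)}\longrightarrow1 .
\end{equation}
So $\Xi_n\to1$ in $L^2$, and $g_n(s_3\Xi_n)$ is eventually bounded in $L^2$. Hence
\[
\delta R_\delta\Phi_n(\varepsilon_ns_3)=\E g_n(s_3\Xi_n)\longrightarrow g(s_3)>0 .
\]
Since $\Phi_n\le1$ and $r_2\to-\infty$, we obtain
\[
\sup_{s\le s_2}\frac{\Psi_n(\varepsilon_ns)}{\Psi_n(\varepsilon_ns_3)}\le\frac{(s_2/s_3)^{|r_2|}}{g(s_3)+o(1)}\longrightarrow0 .
\]
Thus $z_*>\varepsilon_ns_2$ for large $n$. Also for large $n$, the signs of $g_n$ at $s_2,s_3,s_4$ are $-,+,-$. Lemma \ref{lem:shape}(iv) then implies that $g_n<0$ on $[s_4,\infty)$. Therefore
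\[
\varepsilon_n^q\int_{\varepsilon_ns_1}^{z_*}z^{-q-1}\Phi_n(z)dz\le\int_{s_1}^{s_2}s^{-q-1}g_n\,ds+\int_{s_2}^{s_4}s^{-q-1}g_n^+ds,
\]
and the right side is negative for large $n$.
\end{proof}

We will check \eqref{eq:hump} by the following observation.
\begin{itemize}
\item[(H)] Let $g^L(s)$ be jointly continuous in $(L,s)$, and suppose that $g^{L_0}$ has a strict local maximum at $s_3$ with value $0$. Then \eqref{eq:hump} holds for $g^L$ whenever $L$ is close enough to $L_0$ and $g^L(s_3)>0$.
\end{itemize}
To see this, choose $s_1<s_2<s_3<s_4$ such that $g^{L_0}<0$ on $[s_1,s_4]\setminus\{s_3\}$. All inequalities in \eqref{eq:hump} other than $g(s_3)>0$ then hold at $L_0$, and they persist for nearby $L$.

\medskip\noindent\emph{Proof of (i).}
Under either hypothesis, $\Phi'(z)=\lam\omega(z/K)-1\le0$ on $(0,1-\alpha]$. For $K\ge1$ this follows from Lemma \ref{lem:shape}(i). Since $\Phi(z_*)\ge0$, we get $\Phi\ge0$ on $(0,z_*]$, so \eqref{eq:J} fails.

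\medskip\noindent\emph{Proof of (ii).}
The inequality $\lam\alpha\gamma>r(1-\gamma)$ is equivalent to $\lam\alpha|\beta|>r$. It is necessary by part (i) and Lemma \ref{lem:shape}(i).

Assume that it holds, and let $\kappa\to0$. Then (A1) eventually holds and $\rho_1\to\infty$. Since $\phi'\ge-1$, the equation for $z_0$ gives
\[
0=\rho_1z_0^{\rho_1}\int_{z_0}^\infty s^{-\rho_1-1}\phi(s)ds\ge\phi(z_0)-\frac{z_0}{\rho_1-1},
\]
so $\phi(z_0)=1-\alpha-z_0\to0$. Since $\phi$ is Lipschitz, \eqref{eq:mom} with $r$ in place of $\delta$ gives $\sup_{s>0}|rR_r\phi(s)-\phi(s)|/s\to0$. By \eqref{eq:w0},
\[
\sup_{s>0}\frac{|rw_0(s)-\min\{\phi(s),0\}|}{1+s}\longrightarrow0 .
\]
For fixed $K$, the convergence and growth conditions of Lemma \ref{lem:limit} therefore hold with $\varepsilon_n=K$ and limit
\[
g^K(s):=\phi(Ks)+\frac{\lam K}r\min\{\phi(s),0\}.
\]
For $1\le s\le1/K$ this equals $1-\alpha-KT(s)$, where $T(s):=s-\lam\phi(s)/r$. On $[1,\infty)$ we have $T(s)>s$. Moreover, $T'(1+)=1-\lam\alpha|\beta|/r<0$, and $T$ is strictly convex on $[1,\bar z)$ and strictly increasing beyond $\bar z$. So $T$ has a unique minimizer $s_3>1$ on $[1,\infty)$.

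Put $K_0:=(1-\alpha)/T(s_3)$, so that $K_0s_3<1$. Then $g^{K_0}$ has a strict local maximum at $s_3$ with value $0$, and $g^K(s_3)>0$ for $K<K_0$. By (H) and Lemma \ref{lem:limit}, any $K$ slightly below $K_0$ gives the jump regime for all sufficiently small $\kappa$.

\medskip\noindent\emph{Proof of (iii), Step 1: the critical floor.}
We display the dependence on $\nu$ by a subscript. Let $\nu<\nu'$. By \eqref{eq:phi}, $\phi_{\nu'}'\le\phi_\nu'$ a.e. Hence $\phi_{\nu'}\le\phi_\nu$ and $z_0(\nu')\le z_0(\nu)$. By Lemma \ref{lem:shape}(i), the difference $\tilde\omega:=\omega_{\nu'}-\omega_\nu$ is nonpositive on $(0,z_0(\nu)]$ and has a negative limit at infinity. By \eqref{eq:omega}, $\frac{\kappa^2}2(z^2\tilde\omega')'\ge r\tilde\omega$ a.e.\ on $(z_0(\nu),\infty)$, so $\tilde\omega$ has no positive maximum. Thus $\tilde\omega\le0$, and $\Lambda_\nu$ is nonincreasing in $\nu$.

The definitions of $\phi$, $z_0$ and $w_0$ also make sense for $\nu=1$. The point $z_0(\nu)$ is continuous on $[0,1]$, being the unique sign change of a jointly continuous function. By \eqref{eq:Q} and dominated convergence, $\omega_\nu(z)$ is jointly continuous on $[0,1]\times(0,\infty)$. So $\{\nu\in[0,1):\Lambda_\nu>0\}$ is relatively open.

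For $\nu=0$, the function $w_0$ solves $\frac{\kappa^2}2s^2w_0''-rw_0=\alpha s^\beta$ on $[1,\infty)$. It is negative there and has at most linear growth. Solving this equation gives
\begin{equation}\label{eq:tail}
w_0(s)\sim-C_0s^{\beta_0}(\log s)^\iota\qquad(s\to\infty),
\end{equation}
for some $C_0>0$, $\beta_0\in\{\beta,\rho_2\}$ and $\iota\in\{0,1\}$. In particular, $w_0$ tends to zero from below, so $\Lambda_0>0$.

For $\nu=1$, \eqref{eq:Q} gives $\omega_1(1)=-(1-z_0^{1-\rho_2})/r<0$. Since $\bar z\to1$ as $\nu\to1$, we have $\omega_\nu<0$ on $[1,\bar z]$ for $\nu$ near $1$. Then $\Lambda_\nu=0$ by Lemma \ref{lem:shape}(i). We conclude that $\{\nu:\Lambda_\nu>0\}=[0,\nu_c)$ for some $\nu_c\in(0,1)$. For $\nu\ge\nu_c$, the regime is regular for all $\lam$ and $K$ by part (i).

\medskip\noindent\emph{Step 2: the case $0<\nu<\nu_c$.}
By Lemma \ref{lem:shape}(i) and (ii), the set $\{s>z_0:\omega(s)\ge0\}$ is a nondegenerate compact interval, and $\omega>0$ in its interior. Its right endpoint $s_3$ is a strict local maximum point of $w_0$, and $w_0(s_3)<0$. Put $K=L/\lam$ and let $\lam\to\infty$. Then
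\[
\Phi(Ks)\longrightarrow g^L(s):=1-\alpha+Lw_0(s)
\]
locally uniformly, with a uniform linear bound. Apply (H) and Lemma \ref{lem:limit}, with $L$ slightly below $L_0:=(1-\alpha)/|w_0(s_3)|$.

\medskip\noindent\emph{Step 3: the case $\nu=0$.}
Let $K\to0$ and put $\lam:=L/(K|w_0(1/K)|)$, which tends to infinity. By \eqref{eq:tail},
\[
\Phi(s)=\phi(s)-L\frac{w_0(s/K)}{w_0(1/K)}\longrightarrow g^L(s):=s^{\beta_0}\big(s^{-\beta_0}\phi(s)-L\big)
\]
locally uniformly. Since $|w_0(s)|\le Cs^{\beta_0}\log^\iota(e+s)$ for all $s>0$, the ratio is at most $C's^{\beta_0}(1+\log^+s)$ for small $K$. So the growth condition of Lemma \ref{lem:limit} holds. The function $s^{-\beta_0}\phi(s)$ has a positive maximum $L_0$, attained at a unique point of $(0,1-\alpha)$. Apply (H) and Lemma \ref{lem:limit}, with $\varepsilon_n=1$ and $L$ slightly below $L_0$.\qed

\end{document}
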